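# Asymptotically Sharp Approximation Bounds for Complex Quadratic Minimization with Concave Homogeneous Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the semidefinite programming (SDP) relaxation of norm minimization in $\mathbb C^n$ under $m$ concave homogeneous quadratic constraints. Luo, Sidiropoulos, Tseng and Zhang bounded its performance ratio by $8m$. We show that the worst-case ratio, over all dimensions and all ranks of the constraints, is $\big(\frac{3\sqrt3}{4\pi}+o(1)\big)m\approx0.4135\,m$ as $m\to\infty$. For each fixed $\varepsilon>0$ and all sufficiently large $m$, a randomized polynomial-time rounding of the SDP solution attains the ratio $\big(\frac{3\sqrt3}{4\pi}+\varepsilon\big)m$. The proof rests on a complex plank theorem whose constant is given by the density of the thinnest covering of the plane by equal discs. When $n=2$ or $m\le8$, we express the worst-case ratio exactly through coverings of the sphere by caps. Finally, for every $m$, we bound the ratio by $m$ in general and by $(m+1)/2$ when all constraints have rank 1.

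## 1 Introduction

Let $H_1,\dots,H_m\in\mathbb C^{n\times n}$ be nonzero Hermitian positive semidefinite matrices, with $n\ge2$. This paper concerns the nonconvex quadratic program (QP)

$$
v_{\rm qp}:=\min\ \|z\|^2\quad\text{s.t.}\quad z^HH_iz\ge1,\ \ i=1,\dots,m,\qquad z\in\mathbb C^n,\tag{1}
$$

and its SDP relaxation

$$
v_{\rm sdp}:=\min\ \mathrm{Tr}(Z)\quad\text{s.t.}\quad \mathrm{Tr}(H_iZ)\ge1,\ \ i=1,\dots,m,\qquad Z\succeq0.\tag{2}
$$

The superscript $H$ stands for the conjugate transpose. Both minima are attained, and $0<v_{\rm sdp}\le v_{\rm qp}$. We write $Z^*$ for an optimal solution of (2), and $\rho_m$ for the supremum of $v_{\rm qp}/v_{\rm sdp}$ over all $n$ and all instances with $m$ constraints.

Problem (1) is the basic model of multicast transmit beamforming [16]. There $z$ holds the weights of $n$ antennas, $H_i$ describes the channel to receiver $i$, and $H_i=h_ih_i^H$ for a steering vector $h_i$ if that receiver has one antenna. The value $v_{\rm sdp}$ is the power needed when an arbitrary transmit covariance is allowed. Thus $\rho_m$ is the largest factor in power that can be lost by using a single beam.

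Luo, Sidiropoulos, Tseng and Zhang [12] showed that (1) is NP-hard, that $\rho_m=1$ for $m\le3$, and that $\rho_m\le8m$ in general. They also gave instances with ratio at least about $0.0097m$ when $m$ is a square, and they proved bounds of order $m^2$ for the real version of the problem. Their analysis has been extended to indefinite constraints [8], to low-rank solutions [17, 19] and to mixed binary programs [20]. We know of no earlier work that determines the constant in the linear growth of $\rho_m$.

In this paper we determine that constant. We prove

$$
\lim_{m\to\infty}\frac{\rho_m}{m}=\frac{3\sqrt3}{4\pi}=0.41349\ldots,\tag{3}
$$

with no restriction on $n$ or on the ranks of the $H_i$ (Theorem 2 and Example 1). The upper bound comes with a rounding procedure, which searches the span of a bounded number of Gaussian samples. The lower bound already occurs for $n=2$ and rank-1 constraints. The error term in (3) is not explicit, so we add results for finite $m$. If $m\ge4$ and either $n=2$ or $m\le8$, the worst-case ratio is exactly $1/(1-\cos\varphi_m)$, where $\varphi_m$ is the least angular radius of $m$ equal caps covering the two-dimensional sphere (Theorem 3). For instance, $\rho_4=3/2$. For every $m$, the ratio is at most $m$, and it is at most $(m+1)/2$ for rank-1 constraints (Theorem 4). All our results are for the complex field.

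The closest geometric result is Ball's complex plank theorem [1]: given unit vectors $a_1,\dots,a_m$ in a complex Euclidean space, some unit vector $v$ has $|a_i^Hv|^2\ge1/m$ for all $i$. For rank-1 constraints this gives the ratio $m$ at once. Ortega-Moreno [14] simplified Ball's proof, and Glazyrin, Karasev and Polyanskii [7] extended it from hyperplanes to zero sets of polynomials. We use their maximum-principle argument as Lemma 1. The recent strong polarization inequalities [6, 13] concern real vectors, and we do not use them.

To reach (3), we combine that argument with the density of disc coverings. We first locate a point near which the hyperplanes $a_i^\perp$ are evenly spread and not too dense. If no single direction is heavily represented there, a reweighted form of Ball's argument finds a point far from all of them. Otherwise, the hyperplanes of the heavy direction leave a hole, because discs cover the plane with some waste. We then run the reweighted argument inside the hole.

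## 2 Avoiding thin complex planks

In this section the dimension $k\ge2$ is fixed, and $S$ is the unit sphere of $\mathbb C^k$. We write $\|\cdot\|_F$ for the Frobenius norm, $C_c$ for continuous functions with compact support, and $\mathcal Z(Q)$ for the zero set of a polynomial $Q$. Families of vectors may contain repetitions. For a measure $\nu$ on $S$ and a subspace $E$, we abbreviate $\nu(E\cap S)$ to $\nu(E)$. Let

$$
\theta:=\frac{2\pi}{\sqrt{27}}=1.2091\ldots,\qquad\text{so that}\qquad 1<\theta<\sqrt2,\qquad\frac1{2\theta}=\frac{3\sqrt3}{4\pi}.
$$

We use Kershner's theorem [11] in the following form. If $N(t)$ is the least number of discs of radius $t$ that cover a compact Jordan measurable plane set of area $A>0$, then $\pi t^2N(t)\to\theta A$ as $t\to0$. For elementary facts on subharmonic and plurisubharmonic functions, see [9].

### 2.1 Preliminary estimates

The first lemma is an affine form of the argument in [1, 7, 14].

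**Lemma 1** *Let $G\succ0$ and $p>0$. Let $P$ be a polynomial and $\psi$ a plurisubharmonic function on $\mathbb C^d$. Suppose that $\psi(x)+p\ln|P(x)|^2-x^HGx$ is finite at $x_0$, and that $x_0$ maximizes it over $\{x\mid(x-x_0)^HG(x-x_0)\le4p\}$. Then every zero $x_1$ of $P$ satisfies $(x_1-x_0)^HG(x_1-x_0)\ge p$. In particular, if $P(x)=a^Hx+c$, then $|P(x_0)|^2\ge p\,a^HG^{-1}a$.*

**Proof.** Suppose that $t_0:=(x_1-x_0)^HG(x_1-x_0)<p$ for a zero $x_1$. Note that $t_0>0$. On the complex line $x=x_1+\zeta(x_0-x_1)/\sqrt{t_0}$, the function has the form

$$
\tilde\psi(\zeta)+p\ln|\zeta|^2-|\zeta|^2 .
$$

Here $\tilde\psi$ is subharmonic, because $P/\zeta$ is a polynomial and $x^HGx-|\zeta|^2$ is real affine. By the maximum principle, some $\zeta$ with $|\zeta|^2=p$ has $\tilde\psi(\zeta)\ge\tilde\psi(\sqrt{t_0})$. Since $p\ln t-t$ is strictly increasing on $(0,p]$, the function is larger at this point than at $x_0$. As $|\zeta-\sqrt{t_0}|\le2\sqrt p$, this is a contradiction. ∎

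The second lemma will supply the weights. It is a version of the radial isotropic position of Barthe [3] and Forster [5], in the regularized form known from scatter estimation [18].

**Lemma 2** *Let $\nu$ be a finite measure on the unit sphere of $\mathbb C^d$ such that $\nu(E)<\dim E$ for every nonzero subspace $E$. Then there is $X\succ0$ with*

$$
\int\frac{aa^H}{a^HXa}\,d\nu(a)=X^{-1}-I .
$$

**Proof.** The equation is the stationarity condition of

$$
J(X):=\int\ln(a^HXa)\,d\nu-\ln\det X+\mathrm{Tr}(X),
$$

so it suffices to show that $J$ has a minimizer over $X\succ0$. By compactness of the Grassmannians, there is $\kappa\in(0,1)$ such that

$$
\nu\{a\mid\mathrm{dist}(a,E)^2\le\kappa\}\le(1-\kappa)\dim E\qquad\text{for every subspace }E .
$$

Indeed, a limit of subspaces violating this with $\kappa\to0$ would violate the hypothesis.

Let $x_1,\dots,x_d$ be the eigenvalues of $X$, and let $E_t$ be spanned by the eigenvectors with eigenvalue less than $t$. Since $a^HXa\ge t\,\mathrm{dist}(a,E_t)^2$, we have $\nu\{a\mid a^HXa<\kappa t\}\le(1-\kappa)\dim E_t$. Integrating against $dt/t$ over $(0,1)$ gives

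$$
\int\ln^+\frac{\kappa}{a^HXa}\,d\nu\le(1-\kappa)\sum_l\ln^+\frac1{x_l}.
$$

Hence $J(X)$ is at least a constant plus $\sum_l\big(x_l-\ln x_l-(1-\kappa)\ln^+(1/x_l)\big)$. This tends to infinity when any eigenvalue tends to $0$ or to $\infty$, so a minimizer exists. ∎

The constant $\theta$ enters the upper bound through the third lemma.

**Lemma 3** *For each $\alpha\in(0,\theta)$ there are $r>1$ and $R>0$ with the following property. Let $\phi(\zeta)=\psi(\zeta)+\sum_i\ln|\zeta-\zeta_i|^2$, where the sum is finite and $\psi$ is subharmonic on $\mathbb C$. Suppose that $\phi(0)=0$ and that $\phi(\zeta)\le\alpha|\zeta|^2$ for $|\zeta|\le R$. Then there is $\zeta^*$ with*

$$
|\zeta^*|\le R,\qquad\phi(\zeta^*)\ge\alpha|\zeta^*|^2-R,\qquad|\zeta^*-\zeta_i|\ge r\quad\forall\,i .
$$

**Proof.** Choose $1<r<r'$ and $\alpha'$ with $\alpha<\alpha'<\theta/r'^2$. By Kershner's theorem there is $t_0>r'$ such that, for $t\ge t_0$, at least $\alpha't^2$ discs of radius $r'$ are needed to cover a disc of radius $t-r'$. Choose $R_0$ with $\alpha'(R_0^2-t_0^2)>\alpha R_0^2$, and set

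$$
R_1:=R_0+r',\qquad R:=\max\Big\{R_1,\ \frac{\alpha R_1^4}{2(r'-r)^2}\Big\}.
$$

Let $N(t)$ count the indices $i$ with $|\zeta_i|\le t$. Averaging $\phi$ over the circle $|\zeta|=R_0$ and using Jensen's formula, we get

$$
2\int_0^{R_0}N(t)\,\frac{dt}{t}\le\alpha R_0^2 .
$$

If the discs of radius $r'$ about the $\zeta_i$ covered $\{|\zeta|\le R_0\}$, then $N(t)\ge\alpha't^2$ on $[t_0,R_0]$, contradicting this bound. So there is a disc $\Delta\subseteq\{|\zeta|\le R_1\}$ of radius $r'-r$ whose points are at distance at least $r$ from every $\zeta_i$.

On $\{|\zeta|\le R_1\}$ the function $\alpha|\zeta|^2-\phi(\zeta)$ is nonnegative. Its integral there is at most $\pi\alpha R_1^4/2$, by the mean value inequality for $\phi$. It is therefore at most $R$ at some point of $\Delta$. ∎

### 2.2 Evenly spread hyperplanes

We next treat affine hyperplanes $a^Hw+c=0$ whose offsets $c$ are asymptotically uniform. Below, $dc$ denotes area measure on $\mathbb C$.

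**Proposition 1** *Let $\nu$ be a finite measure on $S$ with $\|\int aa^Hd\nu\|_F<\theta$. For $j=1,2,\dots$, let $\gamma_j>0$, let $\mathcal F_j$ be a finite family in $S\times\mathbb C$, and let $Q_j$ be a nonzero polynomial on $\mathbb C^k$. Suppose that $\gamma_j\to0$, $\gamma_j^2\deg Q_j\to0$, and*

$$
\gamma_j^2\sum_{(a,c)\in\mathcal F_j}f(a,c)\ \to\ \frac1\pi\int_S\int_{\mathbb C}f(a,c)\,dc\,d\nu(a)\qquad\forall\,f\in C_c(S\times\mathbb C).\tag{4}
$$

*Then, for each $K>0$ and all sufficiently large $j$, there is $w$ with $\|w\|\le1$ such that*

$$
|a^Hw+c|\ge\gamma_j\quad\forall\,(a,c)\in\mathcal F_j,\qquad\mathrm{dist}(w,\mathcal Z(Q_j))\ge K\gamma_j .
$$

**Proof.** The points we construct tend to $0$, so we may discard all pairs with $|c|>1$. The remaining weighted counting measures converge weakly to the restriction of the limit in (4) to $|c|\le1$, since the set $|c|=1$ is null. Scale $Q_j$ so that its maximum modulus on the unit ball is 1.

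*Step 1: a weighted maximizer.* Let $p:S\to(0,\infty)$ be continuous, let $p_0>0$, and let

$$
G\succ T_p:=\int p(a)\,aa^H\,d\nu(a).\tag{5}
$$

These will be chosen later, independently of $j$. Put

$$
\Psi_j(w):=\sum_{(a,c)\in\mathcal F_j}p(a)\ln|a^Hw+c|^2+p_0\ln|Q_j(w)|^2,
$$

and let $w_j$ maximize $\gamma_j^2\Psi_j(w)-w^HGw$ over the unit ball. The maximum is finite. We claim that $w_j\to0$.

For $|\zeta|\le1$ we have $\frac1\pi\int_{|c|\le1}\ln|\zeta+c|^2\,dc=|\zeta|^2-1$. So, on the unit ball,

$$
W(w):=\frac1\pi\int_S\int_{|c|\le1}p(a)\ln|a^Hw+c|^2\,dc\,d\nu(a)=W(0)+w^HT_pw .
$$

Suppose that $w_j\to\bar w$ along a subsequence. Bound $\ln|Q_j|^2$ above by $0$ and $\ln|a^Hw+c|^2$ above by $\ln(|a^Hw+c|^2+t)$. Letting $j\to\infty$ and then $t\downarrow0$ gives $\limsup\gamma_j^2\Psi_j(w_j)\le W(\bar w)$.

For a lower bound, fix $t\in(0,1/2)$. Bernstein's growth inequality, applied on a complex line through $0$, gives $x_j$ with $\|x_j\|\le t$ and $|Q_j(x_j)|\ge t^{\deg Q_j}$. Average $\gamma_j^2\Psi_j$ over the ball of radius $t$ about $x_j$. The term with $Q_j$ contributes at least $2p_0\gamma_j^2\deg Q_j\ln t=o(1)$. The average of $\ln|a^Hw+c|^2$ over a ball of radius $t$ is jointly continuous in $a$, $c$ and the center. Hence the other terms contribute the average of $W$, up to $o(1)$, and this average is at least $W(0)$. The maximum value is therefore at least $W(0)-4t^2\|G\|-o(1)$.

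Since $t$ is arbitrary, the two bounds give $\bar w^H(T_p-G)\bar w\ge0$. By (5), $\bar w=0$, which proves the claim.

*Step 2: rescaling.* Write $w=w_j+\gamma_jx$. For each pair $(a,c)$ let $\ell(x):=(a^Hw+c)/\gamma_j$, an affine function with linear part $a^Hx$. Let $\tilde Q_j(x):=Q_j(w)$. Then

$$
\Phi_j(x):=\Psi_j(w_j+\gamma_jx)-\Psi_j(w_j)-\frac2{\gamma_j}\mathrm{Re}(w_j^HGx)
$$

equals $\sum p(a)\ln|\ell(x)|^2+p_0\ln|\tilde Q_j(x)|^2$ plus a real affine function. By Step 1, for large $j$,

$$
\Phi_j(0)=0,\qquad\Phi_j(x)\le x^HGx\quad\text{whenever }\|x\|\le\frac1{2\gamma_j}.\tag{6}
$$

By Lemma 1, for large $j$, every zero of $\tilde Q_j$ satisfies $x^HGx\ge p_0$.

It now suffices to choose $p$ and $G$, independently of $p_0$, so that for large $j$ there is a point $x$ with

$$
|\ell(x)|\ge1\quad\text{for all pairs},\qquad\|x\|\le R_2,\tag{7}
$$

where $R_2$ depends on neither $p_0$ nor $j$. Indeed, taking $p_0=\|G\|(R_2+K)^2$ then puts $x$ at distance at least $K$ from $\mathcal Z(\tilde Q_j)$.

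Let $T:=\int aa^Hd\nu$, and let $P_E$ be the orthogonal projector onto a nonzero subspace $E$. Then

$$
\nu(E)\le\mathrm{Tr}(P_ET)<\theta\sqrt{\dim E}.
$$

Since $\theta<\sqrt2$, we conclude that

$$
\nu(E)<\theta\ \text{ if }\dim E=1,\qquad\nu(E)<\dim E\ \text{ if }\dim E\ge2.\tag{8}
$$

*Step 3: the case where $\nu(E)<1$ for all one-dimensional $E$.* Take $X$ from Lemma 2, and let $p(a)=1/(a^HXa)$ and $G=X^{-1}$. Then $T_p=G-I$, so (5) holds. By (6) and Lemma 1, $|\ell(0)|^2\ge p(a)\,a^HXa=1$ for every pair. Thus $x=0$ satisfies (7).

*Step 4: the case where $\alpha_0:=\nu(E_0)\ge1$ for some one-dimensional $E_0$.* By (8), we may fix $\alpha\in(\alpha_0,\theta)$. Let $r$ and $R$ be given by Lemma 3. After a unitary change of coordinates, $E_0$ is the first axis. Write $a=(a_1,a')$.

Let $\nu'$ be the image of $\nu$, restricted to $\{a'\ne0\}$, under $a\mapsto a'/\|a'\|$. For a nonzero subspace $E'\subseteq\mathbb C^{k-1}$, (8) gives

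$$
\nu'(E')=\nu(E_0\oplus E')-\alpha_0<\dim E'.
$$

Apply Lemma 2 to $\nu'$ to get $X\succ0$, and fix $\beta\in(0,1)$ with $I-X\prec\beta I$. Put $R':=\sqrt{R/(1-\beta)}$, and choose $\sigma\in(0,1)$ so small that

$$
(1-\sigma)r-\sqrt\sigma\,R'\ge1.\tag{9}
$$

Define $\omega(t):=\min\{1+t/\sigma^2,\,1/t\}$ for $t>0$, and $\omega(0):=1$. This function is continuous and bounded, and $t\,\omega(t)\le1$. Moreover, $\omega(t)\ge1$ for $t\le\sigma$, and $\omega(t)=1/t$ for $t\ge\sigma$.

For a parameter $0<s\le\lambda_{\min}(X)$, introduce coordinates $(\zeta,y)$ by $x=(\zeta,\,s^{-1/2}X^{1/2}y)$. Then

$$
a^Hx=\bar a_1\zeta+b(a)^Hy,\qquad b(a):=s^{-1/2}X^{1/2}a'.
$$

Let $p(a):=\omega(\|b(a)\|^2)$, and define $G$ by $x^HGx=\alpha|\zeta|^2+\beta\|y\|^2$. For fixed $(\zeta,y)$, dominated convergence gives, as $s\to0$,

$$
\int p(a)\,|\bar a_1\zeta+b(a)^Hy|^2\,d\nu\ \to\ \alpha_0|\zeta|^2+\int_{a'\ne0}\frac{|a'^HX^{1/2}y|^2}{a'^HXa'}\,d\nu=\alpha_0|\zeta|^2+y^H(I-X)y .
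$$

Hence (5) holds for small $s$. We fix such an $s$, and regard $\Phi_j$ and the $\ell$ as functions of $(\zeta,y)$.

Call a pair *flat* if $\|b(a)\|^2\le\sigma$. A flat pair has $p(a)\ge1$ and $\|a'\|^2\le\sigma$, so $|a_1|\ge1-\sigma$. By (6), for large $j$, Lemma 3 applies to $\phi(\zeta)=\Phi_j(\zeta,0)$, with the $\zeta_i$ being the zeros of $\ell(\cdot,0)$ for the flat pairs. It yields $\zeta^*$ with $|\zeta^*|\le R$ and

$$
\Phi_j(\zeta^*,0)\ge\alpha|\zeta^*|^2-R,\qquad|\ell(\zeta^*,0)|\ge(1-\sigma)r\quad\text{for all flat pairs}.\tag{10}
$$

Now let $y^*$ maximize $\Phi_j(\zeta^*,y)-\|y\|^2$ over the ball $\|y\|\le R'+2\sqrt{\max p}$. For large $j$, (6) bounds this function by $\alpha|\zeta^*|^2-(1-\beta)\|y\|^2$ on that ball. Comparing with its value at $y=0$ in (10), we obtain $\|y^*\|\le R'$.

We can therefore apply Lemma 1 in the variable $y$ at $y^*$. For a pair that is not flat, it gives

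$$
|\ell(\zeta^*,y^*)|^2\ge p(a)\|b(a)\|^2=1.
$$

For a flat pair, (9) and (10) give

$$
|\ell(\zeta^*,y^*)|\ge(1-\sigma)r-\sqrt\sigma\,R'\ge1.
$$

None of $R,R',s,X$ depends on $p_0$ or $j$, so (7) holds. ∎

### 2.3 General hyperplanes

We now reduce an arbitrary family of hyperplanes to Proposition 1. Two more lemmas are needed. The first says that any distribution of hyperplanes looks evenly spread near almost every point.

**Lemma 4** *Let $\mu$ be a finite measure on $S$. For Lebesgue almost every $u\in\mathbb C^k$ there is a finite measure $\nu_u$ on $S$ such that*

$$
\lim_{s\downarrow0}\ \frac1{s^2}\int f\Big(a,\frac{a^Hu}s\Big)\,d\mu(a)=\frac1\pi\int_S\int_{\mathbb C}f(a,c)\,dc\,d\nu_u(a)\qquad\forall\,f\in C_c(S\times\mathbb C).\tag{11}
$$

**Proof.** Define a Radon measure $\Lambda$ on $S\times\mathbb C^k$ by

$$
\int F\,d\Lambda=\int_S\int_{a^\perp}F(a,x)\,dx\,d\mu(a),
$$

where the inner integral uses $(2k-2)$-dimensional Lebesgue measure. Let $\mathcal G$ be a countable dense $\mathbb Q$-linear space of real continuous functions on $S$ that contains 1. For $g\in\mathcal G$, let $\Lambda_g$ be the projection of $g(a)\Lambda$ to $\mathbb C^k$.

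By the Lebesgue differentiation theorem for measures, almost every $u$ has the following property. For each $g\in\mathcal G$ there is a number $d_g$ such that $\Lambda_g$ differs from $d_g$ times Lebesgue measure by $o(s^{2k})$ in total variation on the ball of radius $s$ about $u$. The map $g\mapsto\pi d_g$ is additive and positive, so it is integration against a finite measure $\nu_u$. Thus

$$
\frac1{s^{2k}}\int F\Big(a,\frac{x-u}s\Big)\,d\Lambda\ \to\ \frac1\pi\int_S\int_{\mathbb C^k}F(a,w)\,dw\,d\nu_u(a)\tag{12}
$$

for $F(a,w)=g(a)h(w)$ with $g\in\mathcal G$ and $h\in C_c$. Uniform approximation extends (12) to all $F\in C_c$, since the case $g=1$ controls the errors.

Choose $\chi\in C_c([0,\infty))$ with $\int_{\mathbb C^{k-1}}\chi(\|y\|)\,dy=1$, and take $F(a,w)=f(a,-a^Hw)\,\chi(\|w-aa^Hw\|)$. Integrating over $a^\perp$ on both sides turns (12) into (11). ∎

The next lemma selects a point at which $\nu_u$ is small. Its first part is the contact-set argument of Alexandrov, Bakelman and Pucci; cf. [4, Chapter 3].

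**Lemma 5** *Let $B\succ0$, and let $\mu$ be a measure on $S$ with total mass $M<2\theta/\mathrm{Tr}(B)$. Then there is $u\ne0$ at which (11) holds and*

$$
(u^HBu)\,\Big\|\int aa^H\,d\nu_u(a)\Big\|_F<\theta .
$$

**Proof.** Let $C:=B^{1/2}$ and $U(u):=\int\ln|a^Hu|^2\,d\mu(a)$. The function $U$ is plurisubharmonic and has a finite average over $S$. The difference $U(u)-M\ln(u^HCu)$ is upper semicontinuous and invariant under scaling of $u\neq0$. So it has a finite maximum, attained at some $u_0\in S$. For $\delta\in(0,1/10)$, define on $\Omega:=\{u\mid\|u-u_0\|\le1/2\}$

$$
V(u):=U(u)-M\ln(u^HCu)-\delta\|u-u_0\|^2 .
$$

For each $y\in\mathbb C^k$ with $\|y\|\le\delta^2$, choose a maximizer $u_y$ of $V(u)-\mathrm{Re}(y^Hu)$ over $\Omega$. Since $V(u)\le V(u_0)-\delta\|u-u_0\|^2$, we have $\|u_y-u_0\|\le\delta$. The affine function $L_y(u):=V(u_y)+\mathrm{Re}(y^H(u-u_y))$ majorizes $V$ on $\Omega$.

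We first show that the set of points $u_y$ is not Lebesgue null. Take $y,y'$ and a radius $s$ with $2\|u_y-u_{y'}\|<s\le2/5$. The ball of radius $s$ about $u_y$ lies in $\Omega$. Since $U$ is subharmonic and $V-U$ is smooth, the average of $L_y-V$ over this ball is at most $K_0s^2$, with $K_0$ independent of $y,y',s$. On the other hand, $L_y-V\ge(L_y-L_{y'})^+$ and $(L_y-L_{y'})(u_{y'})\ge0$, so

$$
(L_y-V)(u)\ge\Big(\mathrm{Re}\big((y-y')^H(u-u_y)\big)-\frac s2\|y-y'\|\Big)^+ .
$$

The right side has average $c_ks\|y-y'\|$, where $c_k>0$ depends only on $k$. Letting $s\downarrow2\|u_y-u_{y'}\|$ gives

$$
\|y-y'\|\le\frac{2K_0}{c_k}\|u_y-u_{y'}\| .
$$

So the ball $\|y\|\le\delta^2$ is a Lipschitz image of the set of points $u_y$, and that set cannot be null. By Lemma 4, (11) holds at some $u=u_y$. Put $T:=\int aa^Hd\nu_u$.

Since $U(u)$ is finite, $a^Hu\ne0$ for $\mu$-almost every $a$. Fix $\xi\in\mathbb C^k$, and average the inequality $V\le L_y$ over the circle $\{u+\zeta\xi\mid|\zeta|=s\}$. Jensen's formula and a second-order expansion give

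$$
\int\ln^+\frac{s^2|a^H\xi|^2}{|a^Hu|^2}\,d\mu(a)\le s^2\,\xi^H(\Gamma+\delta I)\xi+o(s^2),
$$

where

$$
\Gamma:=M\Big(\frac Cq-\frac{Cuu^HC}{q^2}\Big),\qquad q:=u^HCu .
$$

Bound the integrand below using $f(a,c)=\ln^+\big(|a^H\xi|^2/(|c|^2+t)\big)$, apply (11), and let $t\downarrow0$. As $\frac1\pi\int\ln^+(b^2/|c|^2)\,dc=b^2$, we obtain $0\preceq T\preceq\Gamma+\delta I$. Hence $\|T\|_F\le\|\Gamma\|_F+\delta\sqrt k$.

Finally, let $v:=C^{1/2}u/\sqrt q$, a unit vector, and let $x:=v^HCv=u^HBu/q$. Then

$$
(u^HBu)\,\Gamma=Mx\,C^{1/2}(I-vv^H)C^{1/2},
$$

and

$$
\|C^{1/2}(I-vv^H)C^{1/2}\|_F^2=\mathrm{Tr}(C^2)-2v^HC^2v+x^2\le\mathrm{Tr}(B)-x^2 .
$$

Therefore

$$
(u^HBu)\|\Gamma\|_F\le Mx\sqrt{\mathrm{Tr}(B)-x^2}\le\frac{M\,\mathrm{Tr}(B)}2<\theta .
$$

Since $\|u\|\le2$, the lemma follows by taking $\delta$ small. ∎

We can now prove the plank theorem.

**Theorem 1** *Fix $k\ge2$, a $k\times k$ matrix $B\succ0$, and $K>0$. For $j=1,2,\dots$, let $\gamma_j>0$, let $\mathcal A_j$ be a finite family in $S$, and let $Q_j$ be a nonzero polynomial on $\mathbb C^k$. Suppose that*

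$$
\gamma_j\to0,\qquad\gamma_j^2\deg Q_j\to0,\qquad\limsup_{j\to\infty}\ \gamma_j^2\,|\mathcal A_j|\,\mathrm{Tr}(B)<2\theta .
$$

*Then, for all sufficiently large $j$, there is $u\ne0$ with*

$$
|a^Hu|^2\ge\gamma_j^2\,u^HBu\quad\forall\,a\in\mathcal A_j,\qquad\mathrm{dist}(u,\mathcal Z(Q_j))^2\ge K^2\gamma_j^2\,u^HBu .
$$

**Proof.** It suffices to show that every subsequence contains an index for which $u$ exists. So we may assume that the measures $\mu_j$, which place mass $\gamma_j^2$ at each member of $\mathcal A_j$, converge weakly to a measure $\mu$. Its mass is less than $2\theta/\mathrm{Tr}(B)$. Let $\bar u$ be the point given by Lemma 5. Choose $b>0$ with

$$
b^2>\bar u^HB\bar u,\qquad b^2\Big\|\int aa^Hd\nu_{\bar u}\Big\|_F<\theta .
$$

For fixed $s$ and $f$, the integral in (11) taken against $\mu_j$ converges to the one taken against $\mu$. Convergence against $C_c$ is metrizable for Radon measures on $S\times\mathbb C$. We can therefore choose $s_j\to0$ so slowly that $\gamma_j/s_j\to0$, $(\gamma_j/s_j)^2\deg Q_j\to0$, and

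$$
\frac{\gamma_j^2}{s_j^2}\sum_{a\in\mathcal A_j}f\Big(a,\frac{a^H\bar u}{s_j}\Big)\to\frac1\pi\int_S\int_{\mathbb C}f\,dc\,d\nu_{\bar u}\qquad\forall\,f\in C_c .
$$

Apply Proposition 1 with the measure $b^2\nu_{\bar u}$, the widths $b\gamma_j/s_j$, the pairs $(a,a^H\bar u/s_j)$, and the polynomials $w\mapsto Q_j(\bar u+s_jw)$. For large $j$ it gives $u=\bar u+s_jw$, with $\|w\|\le1$, such that

$$
|a^Hu|\ge b\gamma_j\quad\forall\,a\in\mathcal A_j,\qquad\mathrm{dist}(u,\mathcal Z(Q_j))\ge Kb\gamma_j .
$$

Since $0<u^HBu<b^2$ for large $j$, this proves the theorem. ∎

## 3 Performance analysis of SDP relaxation

### 3.1 Many constraints: the sharp constant

The procedure of [12] rescales one Gaussian sample. We instead draw a fixed number $k$ of samples, as in the rank reduction of [17], and search their span.

> 1. Draw $\xi_1,\dots,\xi_k$ independently from the complex normal distribution $N_c(0,Z^*)$, and set $\Xi:=k^{-1/2}[\xi_1,\dots,\xi_k]$.
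> 2. For each $u\in(\mathbb Z+\mathbf i\mathbb Z)^k$ with $\|u\|\le m$, form $z=\Xi u$. If $\min_iz^HH_iz>0$, record the feasible point $z/\sqrt{\min_iz^HH_iz}$.
> 3. Return a recorded point of least norm.

At most $(2m+1)^{2k}$ vectors are examined, so the work is polynomial for fixed $k$. For the analysis, put

$$
A_i:=\frac{\Xi^HH_i\Xi}{\mathrm{Tr}(H_iZ^*)},\qquad\tau_i:=\mathrm{Tr}(A_i),\qquad B_0:=\frac{\Xi^H\Xi}{v_{\rm sdp}} .
$$

Two lemmas are needed. The first shows that few of the traces $\tau_i$ are small.

**Lemma 6** *For each $\eta\in(0,1/2)$ there is $k\ge3$, depending only on $\eta$, such that with probability at least $1-\eta$,*

$$
\mathrm{Tr}(B_0)\le1+\eta,\qquad\sum_{i:\ \tau_i<1-\eta}\tau_i^{-2}\le\frac{\eta m}{25k^3}.\tag{13}
$$

**Proof.** Let $k=q^2$ for an integer $q\ge2$, and let $Y$ be the average of $k$ independent standard exponential variables. Diagonalizing the quadratic forms shows that each $\tau_i$, and also $\mathrm{Tr}(B_0)$, is distributed as a convex combination of independent copies of $Y$. So $\mathrm{Tr}(B_0)$ has mean 1 and variance at most $1/k$. By convexity,

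$$
E(\tau_i^{-q})\le E(Y^{-q})=\frac{k^q}{(k-1)\cdots(k-q)}\le\Big(1-\frac1q\Big)^{-q}\le4 .
$$

If $\tau_i<1-\eta$, then $\tau_i^{-2}\le(1-\eta)^{q-2}\tau_i^{-q}$. By the inequalities of Chebyshev and Markov, (13) fails with probability at most

$$
\frac1{q^2\eta^2}+\frac{100\,q^6(1-\eta)^{q-2}}{\eta}.
$$

This tends to 0 as $q\to\infty$. ∎

The second lemma is deterministic. It converts constraints of any rank into the setting of Theorem 1.

**Lemma 7** *Fix $k\ge3$, $\eta\in(0,1/2)$ and $M>0$ with*

$$
\frac{M(1+\eta)(1+2\eta)}{(1-\eta)^2}<2\theta.\tag{14}
$$

*For all sufficiently large $m$, the following holds. Let $B_0,A_1,\dots,A_m$ be any $k\times k$ positive semidefinite matrices such that the traces $\tau_i=\mathrm{Tr}(A_i)$ are positive and (13) holds. Then there is $u\ne0$ with*

$$
u^HA_iu\ge\frac Mm\,u^H\Big(B_0+\frac\eta{2k}I\Big)u,\qquad i=1,\dots,m .
$$

**Proof.** Suppose that there are counterexamples along a sequence $m\to\infty$. We may assume that $B_0$ converges to some $\bar B$. Let $B:=\bar B+(\eta/k)I$. Then $B\succ0$, $\mathrm{Tr}(B)\le1+2\eta$, and $B\succeq B_0+\frac\eta{2k}I$ for large $m$. With $\gamma^2:=M/((1-\eta)^2m)$, we get a contradiction once we find $u\ne0$ satisfying

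$$
u^HA_iu\ge(1-\eta)^2\gamma^2\,u^HBu,\qquad i=1,\dots,m.\tag{15}
$$

Let $a_i$ be a unit eigenvector for the largest eigenvalue $\lambda_1(A_i)$. We build a family $\mathcal A$ and a polynomial $Q$ by sorting the indices into three types.

*(a) $\tau_i\ge1-\eta$ and $\lambda_1(A_i)\ge(1-\eta)^2$.* We put $a_i$ into $\mathcal A$.

*(b) $\tau_i\ge1-\eta$ and $\lambda_1(A_i)<(1-\eta)^2$.* The second eigenvalue of $A_i$ is then at least $\eta(1-\eta)/k$. Hence there is a subspace $L_i$ of dimension $k-2$ with

$$
u^HA_iu\ge\frac{\eta(1-\eta)}k\,\mathrm{dist}(u,L_i)^2\qquad\forall\,u.\tag{16}
$$

Let $D:=\lceil k\sqrt m\rceil$. Homogeneous polynomials of degree $D$ form a space of dimension $\binom{D+k-1}{k-1}$, and vanishing on $L_i$ imposes $\binom{D+k-3}{k-3}$ linear conditions. The quotient of these two numbers is

$$
\frac{(D+k-1)(D+k-2)}{(k-1)(k-2)}>m .
$$

So some nonzero $Q$ of degree $D$ vanishes on all the $L_i$. Note that $\gamma^2D\to0$.

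*(c) $\tau_i<1-\eta$.* Write $B=\sum_{l=1}^kb_lb_l^H$, so that $\|b_l\|^2\le2$. Consider the vectors

$$
a_i-\bar\zeta b_l,\qquad l=1,\dots,k,\qquad\zeta\in\frac\gamma2(\mathbb Z+\mathbf i\mathbb Z),\quad|\zeta|\le\frac{k\gamma}{\sqrt{\tau_i}} .
$$

There are at most $k(4k/\sqrt{\tau_i}+1)^2\le25k^3\tau_i^{-2}$ of them. By (13), $\tau_i^{-2}\le m$, so $|\zeta|=O(m^{-1/4})$ uniformly in $i$. For large $m$, their squared norms therefore exceed $1/2$. We normalize them and put them into $\mathcal A$.

By (13), $|\mathcal A|\le(1+\eta)m$. By (14), Theorem 1 applies, and we use it with $K^2=k/\eta$. Let $u$ be the resulting vector. Inequality (15) is immediate for type (a), and it follows from (16) for type (b).

For type (c), suppose that $|a_i^Hu|^2<(k/\tau_i)\gamma^2u^HBu$. Choose $l$ with $|b_l^Hu|^2\ge u^HBu/k$. Then $\zeta_0:=a_i^Hu/b_l^Hu$ has modulus less than $k\gamma/\sqrt{\tau_i}$. Rounding its real and imaginary parts toward zero gives one of the above values $\zeta$, with $|\zeta-\zeta_0|^2\le\gamma^2/2$. Thus

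$$
|(a_i-\bar\zeta b_l)^Hu|^2=|\zeta_0-\zeta|^2\,|b_l^Hu|^2\le\frac{\gamma^2}2\,u^HBu .
$$

After normalization, this contradicts the choice of $u$. Hence $u^HA_iu\ge(\tau_i/k)|a_i^Hu|^2\ge\gamma^2u^HBu$, and (15) holds for all $i$. ∎

These two lemmas give our main result.

**Theorem 2** *For every $\varepsilon\in(0,1)$ there are integers $k$ and $m_0$, depending only on $\varepsilon$, with the following property. For every instance of (1) with $m\ge m_0$, the above procedure returns, with probability at least $1-\varepsilon$, a feasible point $z$ with*

$$
v_{\rm qp}\le\|z\|^2\le\Big(\frac{3\sqrt3}{4\pi}+\varepsilon\Big)m\cdot v_{\rm sdp}.
$$

**Proof.** Choose $M\in(0,2\theta)$ with $1/M<1/(2\theta)+\varepsilon$. Next choose $0<\eta<\min\{\varepsilon,1/2\}$ satisfying (14), and take $k$ from Lemma 6. With probability at least $1-\varepsilon$, all $\tau_i$ are positive and (13) holds. Assume this event.

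The matrices $\tilde A_i:=A_i/\max\{1,\tau_i\}$ also satisfy the hypotheses of Lemma 7, and $\|\tilde A_i\|\le1$. Let $B':=B_0+\frac\eta{2k}I$, so that $\|B'\|\le2$. For large $m$, Lemma 7 gives a vector $u$, which we scale to $\|u\|=m$, with

$$
\|\tilde A_i^{1/2}u\|\ge\sqrt{M/m}\;\|B'^{1/2}u\|\ge\sqrt{Mm\eta/(2k)}\qquad\forall\,i .
$$

Round the real and imaginary parts of $u$ toward zero. The result $\hat u$ is examined by the procedure, and $\|\hat u-u\|\le\sqrt{2k}$. Therefore

$$
\hat u^H\tilde A_i\hat u\ge\big(1-O(m^{-1/2})\big)\frac Mm\,\hat u^HB'\hat u>0\qquad\forall\,i,
$$

where the implied constant depends only on $\varepsilon$. For $z=\Xi\hat u$ we have $z^HH_iz\ge\hat u^H\tilde A_i\hat u$, because $\mathrm{Tr}(H_iZ^*)\ge1$. Also $\|z\|^2\le v_{\rm sdp}\,\hat u^HB'\hat u$. The corresponding recorded point has squared norm at most $(1+O(m^{-1/2}))(m/M)\,v_{\rm sdp}$, which proves the theorem. ∎

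The next example shows that the constant cannot be lowered. It refines [12, Example 2], replacing a latitude–longitude grid by an optimal covering.

Recall the Bloch parametrization. The $2\times2$ positive semidefinite matrices of trace 1 correspond affinely to the points of the unit ball $\mathbb B\subset\mathbb R^3$, and those of rank 1 correspond to the sphere $S^2$. If $A$ corresponds to $a\in\mathbb B$ and $uu^H$ corresponds to $x\in S^2$, then

$$
u^HAu=\frac{1+a\cdot x}2.\tag{17}
$$

**Example 1:** Let $m\ge4$, and let $a_1,\dots,a_m\in S^2$ be the centers of a covering by caps of the least possible radius $\varphi_m$. Take $n=2$, and let $H_i$ be the rank-1 matrix corresponding to $a_i$. (For $n>2$, pad these matrices with zeros.) For each $x\in S^2$, the point $-x$ lies in some cap, so $a_i\cdot x\le-\cos\varphi_m$ for some $i$. By (17), $v_{\rm qp}\ge2/(1-\cos\varphi_m)$. The identity matrix is feasible for (2), so $v_{\rm sdp}\le2$. Hence

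$$
v_{\rm qp}\ge\frac1{1-\cos\varphi_m}\,v_{\rm sdp}.\tag{18}
$$

Cut $S^2$ into finitely many pieces that are nearly isometric to plane regions, and apply Kershner's theorem to each piece. This gives $\limsup m\pi\varphi_m^2\le4\pi\theta$. Consequently

$$
\frac1{1-\cos\varphi_m}\ge\frac2{\varphi_m^2}\ge(1-o(1))\frac m{2\theta}.
$$

Together with Theorem 2, this proves (3).

### 3.2 Two dimensions or few constraints: the exact ratio

When (2) has an optimal solution of rank at most 2, Example 1 is exactly the worst case.

**Theorem 3** *Suppose that $m\ge4$, and that $n=2$ or $m\le8$. Then*

$$
v_{\rm qp}\le\frac1{1-\cos\varphi_m}\,v_{\rm sdp},
$$

*and Example 1 attains equality.*

**Proof.** Problem (2) has an optimal solution of rank at most $\sqrt m$; see [10] and [12, proof of Theorem 2]. In both cases we may thus write $Z^*=WW^H$ with $W\in\mathbb C^{n\times2}$. Let $a_i$ and $b$ be the points of $\mathbb B$ corresponding to $W^HH_iW/\mathrm{Tr}(H_iZ^*)$ and $W^HW/v_{\rm sdp}$. Put $c:=v_{\rm sdp}/v_{\rm qp}$. We may assume $c<1$.

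Every $z$ satisfies $\min_iz^HH_iz\le\|z\|^2/v_{\rm qp}$. Taking $z=Wu$ and using (17), we get $\min_i(1+a_i\cdot x)\le c(1+b\cdot x)$ for all $x\in S^2$. Replacing $x$ by $-x$ yields

$$
\max_ia_i\cdot x\ge cb\cdot x+1-c\qquad\forall\,x\in S^2 .
$$

So the convex hull of the $a_i$ contains the ball of radius $1-c$ about $cb$. Fix $0<r<1-c$. After a rotation, $cb=(t,0,0)$ with $t\ge0$. Let $\mathbb B'$ be the ball of radius $r$ about this point. It lies in the interior of $\mathbb B$.

We recenter $\mathbb B'$ by the projective map

$$
\Pi(x):=\frac{\big(x_1-\beta,\ \sqrt{1-\beta^2}\,x_2,\ \sqrt{1-\beta^2}\,x_3\big)}{1-\beta x_1},\qquad|\beta|<1 .
$$

This map preserves $\mathbb B$ and convex hulls in $\mathbb B$. It also preserves the function $g(x):=(x_2^2+x_3^2)/(1-x_1^2)$, and it shifts $\operatorname{artanh}x_1$ by a constant. Choose $\beta$ so that the points $(t\pm r,0,0)$ go to opposite points $(\pm r_1,0,0)$. Then $\Pi(\mathbb B')$ is an ellipsoid of revolution centered at $0$, with semiaxes $r_1,r_2,r_2$. We have

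$$
2\operatorname{artanh}r_1=\operatorname{artanh}(t+r)-\operatorname{artanh}(t-r)\ge2\operatorname{artanh}r
$$

and

$$
r_2^2=\max_{\Pi(\mathbb B')}g=\max_{\mathbb B'}g\ge r^2 .
$$

So the convex hull of the points $\Pi(a_i)\in\mathbb B$ contains $r\mathbb B$. For each $x\in S^2$, some $i$ therefore has $\Pi(a_i)\cdot x\ge r$. The caps of radius $\arccos r$ about the directions of the nonzero $\Pi(a_i)$ thus cover $S^2$, which gives $r\le\cos\varphi_m$. Letting $r\uparrow1-c$ proves the bound. Equality in Example 1 follows from (18). ∎

The values $\cos\varphi_4=1/3$, $\cos\varphi_5=1/\sqrt5$ and $\cos\varphi_6=1/\sqrt3$ are due to L. Fejes Tóth and Schütte; see [15]. Hence

$$
\rho_4=\frac32,\qquad\rho_5=\frac{5+\sqrt5}4,\qquad\rho_6=\frac{3+\sqrt3}2 .
$$

The bounds of [12] for these cases are 32, 40 and 48.

### 3.3 Any number of constraints: explicit bounds

The last theorem is weaker than Theorem 2 for large $m$, but it holds for every $m$. Part (a) concerns the original one-sample procedure of [12]. Its proof uses a standard inequality from reliability theory [2].

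**Theorem 4** *The following hold for all $m\ge1$.*

*(a) Let $\xi\sim N_c(0,Z^*)$ and $z=\xi/\sqrt{\min_i\xi^HH_i\xi}$. For each $\lambda>1$,*

$$
\mathrm{Prob}\big(\|z\|^2\le\lambda m\,v_{\rm sdp}\big)\ge1-\frac1\lambda .
$$

*In particular, $v_{\rm qp}\le m\,v_{\rm sdp}$.*

*(b) If every $H_i$ has rank 1, then $v_{\rm qp}\le\frac{m+1}2\,v_{\rm sdp}$.*

**Proof.** (a) Write $\xi=(Z^*)^{1/2}g$ with $g\sim N_c(0,I)$, and let $c:=1/(\lambda m)$. Fix $i$, and define the matrices of trace 1

$$
A:=\frac{(Z^*)^{1/2}H_i(Z^*)^{1/2}}{\mathrm{Tr}(H_iZ^*)},\qquad B:=\frac{Z^*}{v_{\rm sdp}} .
$$

Split $A-cB=D_+-D_-$ into its positive and negative parts. Then $\mathrm{Tr}(D_-)\le c$ and $\mathrm{Tr}(D_+)=\mathrm{Tr}(D_-)+1-c$. Hence $\mathrm{Tr}(D_-)/\mathrm{Tr}(D_+)\le c$.

The variables $X:=g^HD_+g$ and $Y:=g^HD_-g$ are independent. As a sum of independent exponential variables, $X$ has a log-concave density. So $\bar F(t):=\mathrm{Prob}(X>t)$ is log-concave with $\bar F(0)=1$, and thus $\bar F(t+x)\le\bar F(t)\bar F(x)$ for $t,x\ge0$. Integrating in $x$ gives $E(X)\le t+\bar F(t)E(X)$, that is, $\mathrm{Prob}(X\le t)\le t/E(X)$. Therefore

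$$
\mathrm{Prob}\Big(\xi^HH_i\xi<\frac{c\|\xi\|^2}{v_{\rm sdp}}\Big)\le\mathrm{Prob}(X<Y)\le\frac{E(Y)}{E(X)}\le c .
$$

A union bound over $i$ proves the first claim. Letting $\lambda\downarrow1$ gives the second.

(b) Write $H_i=h_ih_i^H$. Let $Z\succ0$ be feasible for (2), and put $C:=Z^{1/2}$ and $a_i:=C^{1/2}h_i/\|C^{1/2}h_i\|$. By Ball's theorem, there is a unit vector $v$ with $t_i:=|a_i^Hv|^2\ge1/m$ for all $i$. Let $z:=C^{1/2}v$. Since $\|C^{1/2}h_i\|^2\,a_i^HCa_i=h_i^HZh_i\ge1$,

$$
\frac{\|z\|^2}{|h_i^Hz|^2}\le\frac{(v^HCv)(a_i^HCa_i)}{t_i}\le\frac{\big(\mathrm{Tr}(C(vv^H+a_ia_i^H))\big)^2}{4t_i}\le\frac{2+2t_i}{4t_i}\,\mathrm{Tr}(Z)\le\frac{m+1}2\,\mathrm{Tr}(Z).
$$

The third step is the Cauchy–Schwarz inequality for the Frobenius inner product. Take $Z=Z^*+\delta I$ and let $\delta\downarrow0$. ∎

## 4 Discussion

We have found the leading term of the worst-case ratio between the complex QP (1) and its SDP relaxation. To first order, extra antennas and constraints of higher rank do not make the relaxation worse than it is for two antennas and rank-1 constraints. The constant $1/(2\theta)$ has two sources. The factor $1/2$ comes from the inequality $x\sqrt{\mathrm{Tr}(B)-x^2}\le\mathrm{Tr}(B)/2$ in Lemma 5, and the factor $1/\theta$ from the unavoidable overlap in a covering by discs.

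Two questions remain open. First, Theorem 2 is proved by compactness and gives no estimate of $m_0$. Its rounding procedure is polynomial for fixed $\varepsilon$, but the exponent is large. A quantitative form of Theorem 1 would be useful. Second, we do not know whether $\rho_m=1/(1-\cos\varphi_m)$ for all $m\ge4$. We have proved this identity for $4\le m\le8$, and up to a factor $1+o(1)$ as $m\to\infty$.
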